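# Escape of Mass in Finite-Particle Stein Variational Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint entropy method bounds the time-averaged Kernelized Stein Discrepancy (KSD) of $N$-particle Stein Variational Gradient Descent (SVGD) by $O(N^{-1/2})$ over every horizon $T\ge N$. It gives convergence in law only for horizons of order $N$. We ask whether a longer run can destroy consistency, and show that it can.

For the inverse multiquadric kernel on the line, we construct a smooth target with bounded, Lipschitz score and start SVGD from $N$ independent exact samples. Along a sequence of values of $N$, with probability tending to one, all but $N^{0.995}$ particles lie beyond $\sqrt t/N$ at every time $t\ge N^{13}$. The KSD guarantee holds throughout. Hence the long-time and many-particle limits do not commute, even after time averaging. Such targets are dense in total variation. The cause is a vanishing fraction of particles that settle in remote wells and exert a permanent force on the others.

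## 1 Introduction

SVGD (Liu and Wang, 2016) approximates a target $\pi\propto e^{-V}$ on $\mathbb R^d$ by the empirical measure $\mu^N(t)$ of $N$ interacting particles. For a positive-definite kernel $\Psi(x-y)$, its continuous-time dynamics are
$$\dot x_i(t)=-\frac1N\sum_{j=1}^N\big[\nabla\Psi(x_i-x_j)+\Psi(x_i-x_j)\nabla V(x_j)\big].\tag{1}$$

Banerjee, Balasubramanian and Ghosal (2024) studied (1) through the relative entropy $\mathsf H(t)$ of the joint particle law with respect to $\pi^{\otimes N}$. Suppose that $\Psi,V$ are $\mathcal C^3$, the flow is complete, the initial density is $\mathcal C^2$, and $C^*=\Psi(0)\sup\Delta V-\Delta\Psi(0)<\infty$. Their Theorem 1 gives, for every $T>0$,
$$\frac1T\int_0^T\mathbb E\,\mathsf{KSD}^2(\mu^N(t)\|\pi)\,dt\le\frac{\mathsf H(0)}{NT}+\frac{C^*}N,\qquad \mathsf H(T)\le\mathsf H(0)+C^*T.\tag{2}$$

If $\mathsf H(0)=O(N)$, the first bound is $O(1/N)$ for all $T\ge N$. Convergence in law also requires tightness, which the second bound supplies for $T=O(N)$. For exchangeable initial laws and kernels with non-vanishing Fourier transform, their Theorem 2 concludes that
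$$\bar\mu^N_T:=\frac1T\int_0^T\mathbb P(x_1(t)\in\cdot)\,dt$$
converges weakly to $\pi$ when $T=N$.

This suggests a question: *can SVGD be run for too long?* The term $C^*T$ could be an artifact of the proof. It could also allow a slow loss of mass that the KSD does not see.

**Challenges for long horizons:** The mean-field flow decreases relative entropy, so it stays tight forever. A counterexample must therefore be a finite-particle effect that moves a macroscopic number of particles. An initial law of entropy $O(N)$ cannot simply place them far away. They must be drawn out of the dense part of the sample, whose long-time dynamics are not understood.

**Our contributions:** Theorem 1 shows that SVGD can lose almost all its mass in polynomial time, with a standard kernel and with $\mathsf H(0)=0$. The proof has three ingredients.

First, three particles at rest in an asymmetric convex well can have scores with nonzero sum. Through the tail of the kernel, many such triples create a weak, permanent velocity field, which we call the *wind*.

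Second, the wind pushes the rightmost remaining particle outward unless the particles behind it have a large Stein discrepancy. A deterministic entropy built from spacings shows that they cannot sustain one.

Third, we separate remaining from departed particles by a sequence of cuts chosen backward in time. This gives a polynomial time bound without any description of the motion inside the dense part.

One of our lemmas also shows that no loss occurs when $\nabla^2V$ is bounded and $|\nabla V|\to\infty$ (Proposition 1).

**Past works:** The closest results fall into three groups.

(a) *Restricted horizons and KSD rates.* Lu, Lu and Nolen (2019) and Shi and Mackey (2023) compare the particles with the mean-field flow on short time intervals. The bounds (2) avoid this comparison. Liu, Ghosh, Lu and Nowicki (2027) sharpen their discrete-time version.

(b) *All horizons.* Balasubramanian, Banerjee and Korba (2026) prove propagation of chaos uniformly in the averaging horizon for confining potentials. Their Wasserstein results use kernels with a bilinear part. Teolis and de Hoop (2026) obtain all-time consistency for a target-adapted kernel on compact manifolds. Priser, Bianchi and Salim (2024) and Banerjee and Kim (2026) add Langevin noise and assume a log-Sobolev inequality.

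(c) *Failures.* Variance collapse occurs when the dimension is large relative to $N$ (Ba et al., 2022). Gorham and Mackey (2017, Theorems 6 and 10) exhibit point sets that escape to infinity with vanishing KSD. Those sets are placed by hand, and their existence does not say whether SVGD reaches them.

Theorem 1 shows that the hypotheses behind (2) cannot give all-time consistency of the kind in (b). We know of no earlier example in which time-averaged SVGD, with a fixed target, a fixed universal kernel and an exact initial sample, is inconsistent.

**Notation:** Let $\|\cdot\|$ be the norm of the vector-valued reproducing kernel Hilbert space $\mathcal H$ of $\Psi$. Let $\mathcal T\phi=\nabla\cdot\phi-\nabla V\cdot\phi$ and $x^+=\max(x,0)$. The field generated by a set $I$ of particles is
$$v_I(x)=-\sum_{j\in I}\big[\nabla\Psi(x-x_j)+\Psi(x-x_j)\nabla V(x_j)\big].$$
The reproducing property gives
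$$\langle v_I,\phi\rangle=\sum_{j\in I}\mathcal T\phi(x_j),\qquad\phi\in\mathcal H.\tag{3}$$
Thus $\|v_I\|/|I|$ is the KSD of the empirical measure of $I$.

## 2 Finite-Particle Escape of Mass in Polynomial Time

**Theorem 1.** *Let $d=1$ and $\Psi(x)=(1+x^2)^{-1/2}$. Let $\pi_0$ be a probability measure with a smooth positive density, and let $\delta\in(0,1)$. There are a target $\pi\propto e^{-V}$ and integers $N_1<N_2<\cdots$ with the following properties.*

*(a) $V$ is smooth, $V',V'',V'''$ are bounded, and $\|\pi-\pi_0\|_{\mathrm{TV}}\le\delta$.*

*(b) If $N=N_j$ and (1) is started from $\pi^{\otimes N}$, then with probability at least $1-2^{-j}$,*
$$\#\{i:x_i(t)\le\sqrt t/N\}\le N^{0.995}\qquad\text{for all }t\ge N^{13}.\tag{4}$$

**Remark 1 (Consequences).** This target satisfies the hypotheses of Theorems 1 and 2 of Banerjee, Balasubramanian and Ghosal (2024). The averaged squared KSD is therefore at most $C^*/N$ for every horizon, and $\bar\mu_N^N\to\pi$. However, for $N=N_j$ and every $T\ge N^{14}$,
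$$\bar\mu^N_T\big((-\infty,N^5]\big)\le2^{-j}+N^{-0.005}+N^{-1}.$$
The mean-field solution started at $\pi$ is constant. Uniform-in-time propagation of chaos thus fails in every metric for weak convergence, with or without time averaging. Since particles on the line keep their order, (4) also says that all but $N^{0.995}$ of them tend to $+\infty$.

**Remark 2 (Scope).** The target has heavy tails and infinitely many modes, although it can be arbitrarily close to a Gaussian in total variation. With one fixed target we obtain a subsequence of $N$. The proof covers every large $N$ if the target may depend on $N$, with uniform derivative bounds. The exponents are not optimized. We do not settle times between $N$ and $N^{13}$, rapidly decaying kernels, higher dimensions, or discrete time.

## 3 Construction of the Target and Proof of Escape

In this section $d=1$ and $\Psi(x)=(1+x^2)^{-1/2}$. We use the time $\tau=t/N$, so the particles move with velocity $v_{\{1,\dots,N\}}$. The lemmas are proved in Appendix A.

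The *charge* of particles $z_1,\dots,z_m$ in a potential $W$ is $q=-\sum_iW'(z_i)$. Far from these particles, their field is approximately $q\Psi$.

**Lemma 1 (A charged well).** *For all small $\varepsilon>0$ there is a smooth convex $W$ with*
$$\int e^{-W}=1,\qquad W'(\pm\infty)=\pm\varepsilon^2,\qquad |W''|,|W'''|\le1,$$
*such that SVGD with potential $W$ has the following properties.*

*(a) One particle, or two distinct particles, converge to an asymptotically stable equilibrium of charge $0$.*

*(b) Three particles with initial mutual distances at least $1$ converge to an asymptotically stable equilibrium of charge at least $\varepsilon^3/600$.*

Fix such an $\varepsilon\le10^{-7}$ and such a $W$. Given $N$, set
$$\lambda=N^{0.14},\quad\ell=N^{0.55},\quad\rho=N^{0.01},\quad u=\rho^{-1},\quad S=\lfloor N^{0.995}\rfloor,\quad D=3S\rho.$$
Note that $D/N\to\infty$ and $S/D=u/3$. The *wells* are the intervals $[c_a-\rho,c_a+\rho]$, where $c_a=-D-3\rho a$ and $1\le a\le S$.

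**Assumption 1.** The potential $V$ is smooth, with $|V'|\le A$ and $|V''|\le M$. Here $M\ge1$ and $A\ge A_0(M)$, where $A_0(M)\ge2$ is specified in Appendix A.3. For some $L\ge1$, the following hold.

- (a) *Right tail:* $0\le V'(x)\le4/x$ for $x\ge L$, and $V'=0$ on $[\lambda,\ell]$.
- (b) *Wall:* $V'=-A$ on $[-9N,-L]$.
- (c) *Wells:* $V(x)=W(x-c_a)+\log(N/\varepsilon^2)$ on the $a$-th well.
- (d) *Mass:* $1\le\int e^{-V}\le2$, and the $\pi$-mass outside $[-N,N^2]$ and the wells is at most $N^{-2}$.

Constants $c,C>0$ may depend on $M,A,L$ and $W$, and $N$ is large in terms of them. All estimates are uniform over $V$ satisfying Assumption 1. The Lipschitz bound together with (c) and (d) gives $V\ge-\log A$ everywhere and $V\le CN^2$ on $[-N,N^2]$.

**Lemma 2 (Wind).** *Let Assumption 1 hold and start from $\pi^{\otimes N}$. There is $\tau_0$, independent of $N$, such that the following hold with probability $1-o(1)$.*

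*(a) The initial mutual distances are at least $N^{-3}$. At most $S/2$ particles start in the wells. The others, called the cloud, start in $[-N,N^2]$.*

*(b) At all times, the well particles stay in their wells, the cloud stays in $[-8N,\infty)$, and $\sum_{\mathrm{cloud}}x_i^2\le N^5+CN^2\tau$.*

*(c) For $\tau\ge\tau_0$ and $x\ge-8N$, the field $w$ of the well particles satisfies*
$$w(x)\ge\frac{cS}{D+x^+},\qquad|w^{(m)}(x)|\le\frac{CS}{(D+x^+)^{m+1}}\quad(0\le m\le10).\tag{5}$$

The next three lemmas are deterministic. They assume Assumption 1 and concern any points $-8N\le x_1<\dots<x_k$ with $1\le k\le N$. Write
$$v=v_{\{1,\dots,k\}},\qquad Y=\min(x_k^+,N).$$

**Lemma 3 (Front).** *If $x_k\ge10\lambda$, then*
$$x_kv(x_k)\ge-C\sqrt\lambda\,(\|v\|+1)-CN^{-0.1}Y.$$

The functional $\sum_iV(x_i)-\sum_{i<k}\log(x_{i+1}-x_i)$ is the usual Lagrangian discretization of relative entropy on the line; see Gosse and Toscani (2006). When the points move with velocity field $f$, its derivative is
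$$\mathcal D(f)=\sum_{i\le k}V'(x_i)f(x_i)-\sum_{i<k}\frac{f(x_{i+1})-f(x_i)}{x_{i+1}-x_i}.$$

**Lemma 4 (Spacing entropy).** *If $w$ satisfies (5), then*
$$\mathcal D(v+w)\le-\tfrac14\|v\|^2+C(\lambda+Y).$$

**Lemma 5 (Capacity).** *If $X\ge\max(x_k,\lambda)$, then $k\le C(\sqrt N+X^{11/2})\|v\|$.*

**Proof of Theorem 1.** Steps 1–3 prove (4) under Assumption 1, on the event of Lemma 2. Step 4 constructs the target.

Label the cloud $x_1<\dots<x_n$. The order is preserved because all particles follow a common Lipschitz field. Fix $\tau_*\ge N^{12}$. By Lemma 2(b), $|x_i|\le\Xi:=CN\sqrt{\tau_*}$ on $[0,\tau_*]$. Put
$$h=\tau_*/N,\qquad y_i=\tfrac12\big((x_i-10\lambda)^+\big)^2,\qquad y_0=0,\qquad y_{n+1}=\infty.$$

Let $k_0\ge0$ be the least $k$ with $y_{k+1}-y_k\ge2h$ at time $\tau_*$. Every $i>k_0$ then has $x_i(\tau_*)\ge2\sqrt{\tau_*/N}$. Since there are at most $S/2$ well particles, (4) at $t=N\tau_*$ follows from
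$$k_0\le CN^{0.96}.\tag{6}$$
We may assume $k_0\ge1$.

*Step 1: Cuts chosen backward in time.* Set $s_0=\tau_*$. Given $(k_r,s_r)$, let $s_{r+1}$ be the last time in $(\tau_0,s_r]$ at which $y_{k_r+1}-y_{k_r}=h$. If there is no such time, set $s_{r+1}=\tau_0$ and stop. Otherwise let $k_{r+1}$ be the least $k>k_r$ with $y_{k+1}-y_k\ge2h$ at time $s_{r+1}$. The process stops because $k_r$ increases strictly and is at most $n$.

By construction,
$$y_{k_r+1}-y_{k_r}\ge h\quad\text{on }[s_{r+1},s_r].\tag{7}$$
Moreover $y_{k_0}(s_0)\le2hk_0$, and $y_{k_{r+1}}-y_{k_r}\le2h(k_{r+1}-k_r)$ at time $s_{r+1}$. Summing gives
$$\sum_r\big[y_{k_r}(s_r)-y_{k_r}(s_{r+1})\big]\le2hn\le2\tau_*.\tag{8}$$

Next define
$$E_k=\sum_{i\le k}\big(V(x_i)+\log A\big)+\sum_{i<k}\log\frac{2\Xi}{x_{i+1}-x_i}.$$
Every term is nonnegative, so $E_k$ is nondecreasing in $k$. The total velocity field and its spatial derivative are bounded by $CN$. Hence the gaps at time $\tau_0$ are at least $N^{-3}e^{-CN}$, and
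$$E_n(\tau_0)\le CN^3+N\log(2\Xi)\le\tau_*.$$
It follows that
$$\sum_r\big[E_{k_r}(s_r)-E_{k_r}(s_{r+1})\big]\ge-E_n(\tau_0)\ge-\tau_*.\tag{9}$$

*Step 2: Two differential inequalities.* On $[s_{r+1},s_r]$ take $k=k_r$, and define $v$ and $Y$ accordingly. The velocity field is $v+w+v_J$, where $J=\{k+1,\dots,n\}$.

If $J$ is nonempty, (7) shows that $x_{k+1}>10\lambda$ and that both $x_{k+1}$ and $x_{k+1}-x_k$ are at least $g:=h/\Xi$. By Assumption 1(a), $|v_J|+|v_J'|\le CN/g^2$ on $(-\infty,x_k]$. Therefore
$$\Xi\,|v_J(x_k)|+|\mathcal D(v_J)|\le CN\Xi/g^2\le CN^6\tau_*^{-1/2}\le C.$$
Lemma 4 now gives
$$\dot E_k\le-\tfrac14\|v\|^2+C(\lambda+Y).\tag{10}$$

The function $(x-10\lambda)^+/(D+x^+)$ is nondecreasing and $Y\le D$. So (5) implies $(x_k-10\lambda)^+w(x_k)\ge cu(Y-10\lambda)$. Using Lemma 3 and $N^{-0.1}=o(u)$, we obtain
$$\dot y_k\ge cuY-C\sqrt\lambda\,\|v\|-C\lambda.\tag{11}$$

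*Step 3: Few particles remain.* Let $\langle\cdot\rangle$ denote the time average over $[\tau_0,\tau_*]$. Integrate (10) and (11) over each interval, sum over $r$, and use (8) and (9). This yields
$$\langle\|v\|^2\rangle\le C(\lambda+\langle Y\rangle),\qquad u\langle Y\rangle\le C\sqrt{\lambda\langle\|v\|^2\rangle}+C\lambda.$$
Hence $\langle Y+\|v\|^2\rangle\le C\lambda/u^2=CN^{0.16}$.

At some time in some interval $[s_{r+1},s_r]$, we therefore have $x_{k_r}\le CN^{0.16}$ and $\|v\|\le CN^{0.08}$. Lemma 5 gives
$$k_0\le k_r\le C(N^{0.5}+N^{0.88})N^{0.08}.$$
This proves (6). The event of Lemma 2 does not depend on $\tau_*$, so (4) holds on it.

*Step 4: One target for infinitely many $N$.* Modify $-\log\pi_0$ outside a large interval to get a smooth potential whose derivative is $4/x$ near $+\infty$ and $-1$ near $-\infty$. By making the potential rise high enough before these tails begin, we keep the added mass as small as we like.

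Let $M\ge1$ bound its second derivative, and let $A\ge A_0(M)$ bound its first derivative. Steepen the left tail to slope $-A$, keeping $|V''|\le M$. Add a constant so that the total mass is $3/2$. This gives a potential $V_0$ whose target we may take within $\delta/2$ of $\pi_0$.

Suppose that $V_{j-1}'=-A$ on $(-\infty,-L_j]$ and $V_{j-1}'=4/x$ on $[L_j,\infty)$. For a large $N=N_j$, form $V_j$ by two changes.

- On the right, multiply the derivative by a smooth $[0,1]$-valued cutoff that vanishes on $[\lambda,\ell]$ and equals $1$ outside $[\lambda/2,2\ell]$.
- To the left of $-9N$, insert the wells of Assumption 1(c). Join them to the wall, to each other, and to a final half-line of slope $-A$, by arcs on which $V_j\ge c\rho$.

The first arc has length of order $D\gg N$ and height difference $O(N)$. The arcs between wells have length $\rho$ and height difference at most $2\varepsilon^2\rho$. We can thus keep $|V_j'|\le A$, $|V_j''|\le M$, and $V_j'''$ bounded uniformly in $j$.

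The change in $e^{-V}$ has $L^1$ norm $O(\ell\lambda^{-4}+S/N)=o(1)$. The mass outside $[-N,N^2]$ and the new wells is $O(N^{-4})$. With $N_0=1$, choose $N_j$ so large that the change is at most $\delta2^{-j-3}N_{j-1}^{-3}$ and that Steps 1–3 apply for $L=L_j$ with probability at least $1-2^{-j}$.

The $V_j$ are eventually constant in $j$ on each bounded interval. Their limit satisfies part (a) of the theorem. It also satisfies Assumption 1 for every pair $(L_j,N_j)$, which proves part (b). ∎

## 4 Consistency at All Horizons under Confinement

Now let $d\ge1$. Let $\Psi(x)=\int e^{i\xi\cdot x}\psi(\xi)\,d\xi$ be a real $\mathcal C^3$ kernel, with $\psi$ bounded below by a positive constant on each compact set. This includes Gaussian, inverse multiquadric and sufficiently smooth Matérn kernels. The following counting bound is used in the proof of Lemma 4.

**Lemma 6.** *Suppose $\|\nabla^2V\|_{\mathrm{op}}\le M$. There are $A_1,C_2$, depending only on $d,\Psi,M$, such that for any $k$ points with field $v$, any $A\ge A_1$ and any $R>0$,*
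$$\#\{j:|\nabla V|\ge A\text{ on }B(x_j,R)\}\le C_2\big(A^{-2}\|v\|^2+kR^{-10}\big).$$

It also identifies a class of targets for which escape is impossible. Let $d_{\mathrm{BL}}$ be the bounded Lipschitz metric.

**Proposition 1.** *Suppose that $V\in\mathcal C^3$ has bounded Hessian and $|\nabla V(x)|\to\infty$ as $|x|\to\infty$. If the initial density is $\mathcal C^2$ and $\mathsf H(0)=O(N)$, then*
$$\lim_{N\to\infty}\ \sup_{T\ge N}\frac1T\int_0^T\mathbb E\,d_{\mathrm{BL}}(\mu^N(t),\pi)\,dt=0.$$

Both results are proved in Appendix A.5.

## Appendix A: Proofs

For kernels as in Section 4, $\|f\|^2$ is a constant multiple of $\int|\hat f|^2/\psi$. In particular, $\|f\|\le C\|f\|_{L^2}$ when $\hat f$ is supported in a fixed compact set.

In Appendices A.1–A.4, $\Psi(x)=(1+x^2)^{-1/2}$. Then $\psi$ is a multiple of the Bessel function $K_0(|\xi|)$, so $\psi\ge ce^{-2|\xi|}$ and $(\xi^2+\xi^4)\psi$ is bounded. We will use
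$$\|f\|_\infty\le\|f\|,\qquad\|f'\|_{H^1}\le C\|f\|,\qquad|\Psi'|\le\Psi/2,\qquad|\Psi^{(m)}|\le C_m\Psi^{m+1}.$$

### A.1 Proof of Lemma 1

Let $y^*=(0,4,7)$ and $F_i=\sum_{j\ne i}\operatorname{sgn}(y_i^*-y_j^*)|y_i^*-y_j^*|^{-2}$. Explicitly,
$$F=\Big(-\tfrac1{16}-\tfrac1{49},\ \tfrac1{16}-\tfrac19,\ \tfrac19+\tfrac1{49}\Big).$$
These numbers increase. So there is a smooth $U$ with $U''>0$, with $U'',U'''$ bounded, and with $U'(\pm\infty)=\pm1$ and $U'(y_i^*)=F_i$. Set $W(z)=\varepsilon U(\varepsilon z)$ plus a normalizing constant.

*Part (a).* One particle performs gradient descent on $W$. Two particles $z_1<z_2$ satisfy $\dot z=-K(z)\nabla\mathcal E_2(z)$, where $K$ is their positive-definite Gram matrix and
$$\mathcal E_2=W(z_1)+W(z_2)-\log\big(1-\Psi(z_2-z_1)\big).$$
The derivative of $-\log(1-\Psi(r))$ is $-\Psi(r)(1+\Psi(r))/r$, which increases for $r>0$. Thus $\mathcal E_2$ is strictly convex, and it has compact sublevel sets in $\{z_1<z_2\}$. Its minimizer is globally asymptotically stable there. Adding the two critical-point equations gives charge zero.

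*Part (b).* In the variables $y=\varepsilon z$ and $s=\varepsilon^3\tau$, the dynamics are
$$\frac{dy_i}{ds}=-U'(y_i)+\sum_{j\ne i}p(y_i-y_j)-\sum_{j\ne i}\frac{\varepsilon U'(y_j)}{\sqrt{\varepsilon^2+(y_i-y_j)^2}},\qquad p(r)=\frac r{(\varepsilon^2+r^2)^{3/2}}.\tag{12}$$
The function $p$ decreases on $[\varepsilon,\infty)$. If the two gaps are $\varepsilon\le a\le b$, then
$$da/ds\ge2p(a)-p(b)+p(a+b)-6\ge p(a)-6.$$
This exceeds $1$ when $a\le1/5$. Hence the solution enters, and stays in, the region where both gaps are at least $1/5$.

In that region, the field (12) is uniformly within $O(\varepsilon)$ in $\mathcal C^1$ of $-\nabla\mathcal E$, where
$$\mathcal E(y)=\sum_iU(y_i)+\sum_{i<j}(y_j-y_i)^{-1}.$$
This function has positive-definite Hessian and is minimized at $y^*$. Convexity gives $\nabla\mathcal E(y)\cdot(y-y^*)\ge c|y-y^*|$ for $|y-y^*|\ge1$.

For small $\varepsilon$, the solution therefore enters the closed unit ball about $y^*$ and stays there. On this ball, the symmetric part of the Jacobian of (12) is uniformly negative definite. The flow thus contracts to a unique equilibrium $y^\varepsilon$, and $y^\varepsilon\to y^*$ as $\varepsilon\to0$.

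Sum (12) over $i$ at $y^\varepsilon$. The terms involving $p$ cancel, and
$$\frac q{\varepsilon^3}=-\frac1\varepsilon\sum_iU'(y_i^\varepsilon)\longrightarrow F_1\big(\tfrac14+\tfrac17\big)+F_2\big(\tfrac14+\tfrac13\big)+F_3\big(\tfrac13+\tfrac17\big)=\frac1{588}.\qquad∎$$

### A.2 Proof of Lemma 2

*The initial configuration.* The number of particles in a given well is binomial, with mean between $\varepsilon^2/2-o(1)$ and $\varepsilon^2$. Given this number, their centered positions are independent with density $e^{-W}$ conditioned on $[-\rho,\rho]$.

Part (a) follows from Assumption 1(d), the bound $\pi\le A$ on the density, and Chebyshev's inequality. By union bounds, with probability $1-o(1)$ each well also holds at most $\log N$ particles, all within $\log^2N$ of its center.

Since $|W'|\le\varepsilon^2$, we have $e^{-W}\le\varepsilon^2/2$. Three independent samples from $e^{-W}$ therefore have mutual distances at least $1$ with probability at least $1-3\varepsilon^2$. Fix compact sets $\mathcal K_1,\mathcal K_2,\mathcal K_3$ of configurations covered by Lemma 1, with probabilities at least $1-\varepsilon^8$, $1-\varepsilon^8$ and $1-4\varepsilon^2$ respectively. Call a well *regular* if it holds $m\le3$ particles whose centered configuration lies in $\mathcal K_m$.

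With probability $1-o(1)$,

- at least $S\varepsilon^6/100$ wells are regular and hold three particles;
- the irregular wells hold at most $3S\varepsilon^8$ particles in total.

Indeed, the Poisson approximation gives these bounds for the means, with room to spare. Resampling one particle changes either count by $O(1)$, and only if its old or new position is in a well. By the Efron–Stein inequality, both variances are $O(S)$.

*Confinement.* Consider the maximal time interval on which the cloud lies in $[-8N,\infty)$ and every well particle is within $\rho/2$ of its center. On this interval the upper bounds in (5) hold. The field acting on a well from all particles outside it is at most
$$C\log^2N/\rho+CN/D=o(1).\tag{13}$$

Suppose the leftmost cloud particle is at $-8N$. It contributes $A$ to its own velocity. Other particles on the wall contribute at least $(A-\frac12)\Psi\ge0$ each. The rest of the cloud contributes at least $-(A+1)/7$ in total, and $w=o(1)$. Its velocity is therefore positive.

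For any set $I$ of $m$ particles and any center $b$, write $z_i=x_i-b$. The oddness of $\Psi'$ and the bounds $|z\Psi(z)|,|z\Psi'(z)|\le1$ give
$$\sum_{i\in I}z_iv_I(x_i)\le(A+1)m^2-\sum_{i,j\in I}\Psi(z_i-z_j)\,z_jV'(x_j).\tag{14}$$
In a well, $zW'(z)\ge c|z|-C$. Combining (13) and (14),
$$\frac d{d\tau}\sum z_i^2\le Cm^2-c\sum|z_i|.$$
Thus $(\sum z_i^2)^{1/2}\le\log^3N<\rho/2$. Neither constraint can fail, so the maximal interval is $[0,\infty)$.

For the cloud, take $b=0$ in (14). Since $xV'(x)\ge-AL$ and $|xw(x)|\le CN$ on $[-8N,\infty)$, we get $\frac d{d\tau}\sum x_i^2\le CN^2$. This proves (b).

*The charges.* We use the classical theorem on stability under persistent perturbations (Hahn, 1967), combined with continuous dependence. Fix a compact subset of the basin of an asymptotically stable equilibrium of a smooth ODE, and a neighborhood of that equilibrium. Then there is $\tau_0$ such that, under any uniformly small enough forcing, all solutions from the compact set lie in the neighborhood for $\tau\ge\tau_0$.

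By (13), after time $\tau_0$ the charge $q_a$ of every regular well is within $\varepsilon^{10}$ of its value in Lemma 1. Each particle in an irregular well contributes at most $\varepsilon^2$ in absolute value. The total positive and negative charges therefore satisfy
$$Q_+\ge10^{-5}S\varepsilon^9,\qquad Q_-\le4S\varepsilon^{10}\le Q_+/12.$$
For $x\ge-8N$ we have $\frac13\le(D+x^+)\Psi(x-c_a)\le2$. Hence
$$w(x)=\sum_aq_a\Psi(x-c_a)+O\Big(\frac{S\rho}{(D+x^+)^2}\Big)\ge\frac{Q_+/6-o(S)}{D+x^+}.\qquad∎$$

### A.3 Proofs of Lemmas 3 and 4

Choose a smooth even $\zeta$ that vanishes on $[-1,1]$, equals $1$ outside $[-2,2]$, and is nondecreasing on $[0,\infty)$. Put $\chi(x)=1-\zeta(x/\lambda)^{10}$.

**Lemma 7.** *Let $f$ be smooth and nonnegative on $[-8N,\infty)$. Suppose $|f^{(m)}|\le a\lambda^{-m}$ on $[-2\lambda,2\lambda]$ for $0\le m\le10$. Then*
$$\sum_{j\le k}\mathcal Tf(x_j)\ge-Ca\sqrt\lambda\,(\|v\|+1)+\sum_{x_j\le\ell}\big((1-\chi)f'\big)(x_j)+\sum_{x_j>\ell}\mathcal Tf(x_j).$$

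*Proof.* Split $\chi f=f_1+f_2$ into its parts with frequencies $|\xi|\le1$ and $|\xi|>1$. Then
$$\|f_1\|\le C\|\chi f\|_{L^2}\le Ca\sqrt\lambda,\qquad\|f_2\|_{\mathcal C^1}\le C\|(\chi f)^{(10)}\|_{L^2}\le Ca\lambda^{1/2-10}.$$
By (3) and $N\lambda^{-10}\le1$, we get $|\sum_j\mathcal T(\chi f)(x_j)|\le Ca\sqrt\lambda(\|v\|+1)$.

For the remainder,
$$\mathcal T((1-\chi)f)=(1-\chi)f'+\big[-\chi'-(1-\chi)V'\big]f.$$
The bracket is nonnegative on $[-8N,-2\lambda]$ and on $[-\lambda,\ell]$. On $[-2\lambda,-\lambda]$ it is at least $A\zeta^{10}-C\zeta^9/\lambda\ge-C\lambda^{-10}$. Summing over the points proves the claim. ∎

**Proof of Lemma 3.** Let $X=x_k$ and $e=\sqrt\lambda(\|v\|+1)+N^{-0.1}Y$. Since $N/\ell^2=N^{-0.1}$,
$$\#\{j:x_j>\ell\}/\ell\le N^{-0.1}Y.\tag{15}$$

For $X'\in\{X,X+1\}$, apply Lemma 7 to $f=\Psi(X'-\cdot)$ with $a=C/X$. The left side equals $v(X')$, and $f'(x_j)\ge0$ for all $j$. For $x_j>\ell$ and $z=X'-x_j$,
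$$\mathcal Tf(x_j)=\Psi(z)\Big(\frac z{1+z^2}-V'(x_j)\Big).$$
If $z\ge X/10$, this is at least $-40/(X\ell)$. By (15), such terms total at least $-Ce/X$.

If $z<X/10$, then $V'(x_j)\le5/X$. The term is then at least $-5/X$. It is nonnegative when $z\ge10/X$, and at least $1/10$ when $1\le z\le2$.

Let $m$ count the points in $(\ell,\infty)\cap[X-1,X]$. The choice $X'=X+1$ gives
$$m/10\le v(X+1)+Ce/X\le\|v\|+Ce/X\le Ce.$$
The choice $X'=X$ then gives $Xv(X)\ge-Ce-5m\ge-Ce$. ∎

**Proof of Lemma 4.** Write $\mathcal D(f)=-\sum_j\mathcal Tf(x_j)+\mathcal R(f)$, where
$$\mathcal R(f)=f'(x_k)+\sum_{i<k}\Big(f'(x_i)-\frac1{x_{i+1}-x_i}\int_{x_i}^{x_{i+1}}f'\Big).$$
Let $\nu$ be the number of occupied cells $[m,m+1)$, $m\in\mathbb Z$.

A gap of length at most $1$ contributes at most $\int_{\mathrm{gap}}|f''|$ to $|\mathcal R(f)|$. All such gaps lie in the union of the occupied cells. A longer gap contributes at most $C\|f'\|_{H^1(\mathrm{gap})}$, and there are at most $\nu$ of them. By Cauchy–Schwarz, for an absolute constant $C_1$,
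$$|\mathcal R(v)|\le C_1\sqrt\nu\,\|v\|.$$

Set $A_0(M)=\max(2,A_1,4C_1\sqrt{C_2})$, with $A_1,C_2$ from Lemma 6. That lemma, with $R=\lambda/2$, bounds the number of points in $[-8N,-\lambda]$. The other points occupy at most $\lambda+Y+2$ cells. Thus
$$\nu\le3\lambda+Y+C_2\|v\|^2/A^2.$$
By (3), $\sum_j\mathcal Tv(x_j)=\|v\|^2$, so
$$\mathcal D(v)\le-\tfrac34\|v\|^2+C_1\sqrt{3\lambda+Y}\,\|v\|\le-\tfrac12\|v\|^2+C(\lambda+Y).$$

For $w$, (5) gives $N|w'|\le C$ on $[-8N,\infty)$, and hence $|\mathcal R(w)|\le C$. Apply Lemma 7 with $a=Cu$. Using (15) and the bound $V'w\le Cu/\ell$ on $(\ell,\infty)$, we find
$$\mathcal D(w)\le C\sqrt\lambda(\|v\|+1)+CY\le\tfrac14\|v\|^2+C(\lambda+Y).$$
Adding the two estimates proves the lemma. ∎

### A.4 Proof of Lemma 5

Choose a smooth $\beta\ge0$ that vanishes on $(-\infty,-L-1]$ and is at least $A+1$ on $[-L,L]$. Require also $\beta\ge5/x$ on $[L,\infty)$, with equality for $x\ge L+1$. Put $\phi_0(x)=\exp\int_{-\infty}^x\beta$. Then $\phi_0\asymp(1+x^+)^5$ and $|\phi_0'|+|\phi_0''|\le C(1+x^+)^4$. On $[-8N,\infty)$,
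$$\mathcal T\phi_0=(\beta-V')\phi_0\ge c(1+x^+)^4.$$

Let $\gamma$ be a centered Gaussian density with standard deviation $\sigma\le1$. Convolution with $\gamma$ changes $\phi_0$ and $\phi_0'$ by at most $C\sigma(1+x^+)^4$. Fix $\sigma$ so small that $\mathcal T(\phi_0*\gamma)\ge c/2$ on $[-8N,\infty)$.

On $[-8N,X]$, the function $\phi=(\phi_0\mathbf 1_{[-9N,2X]})*\gamma$ differs from $\phi_0*\gamma$ by $o(1)$ in $\mathcal C^1$. So $\mathcal T\phi\ge c/4$ there. Since $|\hat\gamma|^2/\psi$ is bounded,
$$\|\phi\|\le C\|\phi_0\mathbf 1_{[-9N,2X]}\|_{L^2}\le C(\sqrt N+X^{11/2}).$$
Now (3) gives $ck/4\le\|\phi\|\,\|v\|$. ∎

### A.5 Proofs of Lemma 6 and Proposition 1

**Proof of Lemma 6.** Choose a nonnegative Schwartz function $G$ with compact Fourier support and $G\ge1$ on $[-1,1]^d$. Define
$$F(x)=\sum_j\big[\nabla G(x-x_j)+G(x-x_j)\nabla V(x_j)\big].$$
Applying (3) to $\phi(y)=\int G(x-y)f(x)\,dx$ for $f\in L^2$ shows that $\|F\|_{L^2}\le C\|v\|$. The Hessian bound gives
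$$|\nabla V(x)|\sum_jG(x-x_j)\le|F(x)|+\sum_j\big(|\nabla G|+M|\cdot|G\big)(x-x_j).$$

For $z\in\mathbb Z^d$, let $n_z$ count the points in $Q_z=z+[0,1)^d$, and let $\xi_z=\|F\|_{L^2(Q_z)}$. Call $Q_z$ *steep* if $|\nabla V|\ge A$ on it. Let $n^0$ be the restriction of $n$ to the cubes that are not steep. Integrating the last display over each steep cube gives, on all of $\mathbb Z^d$,
$$n\le n^0+\xi/A+\kappa*n/A.$$
Here $\kappa\ge0$ depends only on $G$ and $M$, and $|\kappa|_*:=\sum_z(1+|z|)^{10}\kappa_z<\infty$.

The norm $|\cdot|_*$ is submultiplicative under convolution. For $A\ge A_1:=2|\kappa|_*$, iteration yields
$$n\le\Gamma*n^0+\Gamma*\xi/A,\qquad\Gamma=\sum_{m\ge0}(\kappa/A)^{*m},\qquad|\Gamma|_*\le2.$$

If a nonnegative integer $m$ satisfies $m\le a+b$ with $a,b\ge0$, then $m\le2a+4b^2$. Indeed, either $m\le2a$ or $m\le m^2\le4b^2$. Apply this to $n_z$ and sum over the $z$ at distance at least $R/2$ from the indices of all non-steep cubes. The sum is at most
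$$4k(R/2)^{-10}+16\|F\|_{L^2}^2/A^2.$$
This proves the lemma for $R\ge4\sqrt d$. Smaller $R$ are covered by enlarging $C_2$. ∎

**Proof of Proposition 1.** Fix $B$, and let $\nu_N$ be any $N$-point empirical measures with $\mathsf{KSD}^2(\nu_N\|\pi)\le B/N$. Their fields satisfy $\|v\|^2\le BN$. For $A\ge A_1$, choose $r$ with $|\nabla V|\ge A$ outside $B(0,r)$. Lemma 6 gives
$$\nu_N(|x|>r+R)\le C_2(B/A^2+R^{-10}).$$
Hence $(\nu_N)$ is tight.

Let $\nu$ be a limit point. If $\phi$ is Schwartz with compact Fourier support, then $\phi\in\mathcal H$ and $\mathcal T\phi$ is bounded and continuous. So $\int\mathcal T\phi\,d\nu=0$. Such functions are dense in Schwartz space and $\nabla V$ grows at most linearly, so $\nabla\nu+\nu\nabla V=0$ in distributions. Thus $e^V\nu$ is constant and $\nu=\pi$.

It follows that $d_{\mathrm{BL}}(\nu_N,\pi)\to0$ uniformly over all such $\nu_N$. By (2) and Markov's inequality, for every $T\ge N$,
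$$\frac1T\int_0^T\mathbb P\big(\mathsf{KSD}^2(\mu^N(t)\|\pi)>B/N\big)\,dt\le C/B.$$
Since $d_{\mathrm{BL}}$ is bounded, letting $N\to\infty$ and then $B\to\infty$ completes the proof. ∎
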